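# The Dai–Yuan conjugate gradient method with a constant steplength: exact momentum and optimal rates on quadratics

Claude

*Autonomous unpublished manuscript*

**Summary.** We study the Dai–Yuan method with its line search replaced by a constant steplength $\alpha$. Firstly, on a convex quadratic function that has a minimizer, the Dai–Yuan parameter is shown to be the exactly optimal momentum coefficient at every iteration. Secondly, if the Hessian has norm at most $L$ and $\alpha\le 1/(2L)$, the error in the function value after $k$ steps is at most $5R^2/(\alpha k^2)$, where $R$ is the initial distance to the solution set. For $\alpha=1/(2L)$ this is the optimal order for first-order methods, and no restart is needed. Thirdly, acceleration on quadratics survives an arbitrarily small steplength. The error is $O(LR^2k^{-3/2})$ uniformly in $\alpha\in(0,1/(2L)]$, and during the first $1/(\alpha L)$ steps it decays like $\exp(-ck/\sqrt\kappa)$, where $\kappa$ is the condition number. On nonquadratic functions the method can diverge for every small $\alpha$. With a restart rule that involves no problem constants, it converges for uniformly convex functions with a bounded, Lipschitz continuous Hessian. For $\alpha=1/(2L)$ it then needs $O(\sqrt\kappa\log(1/\varepsilon))$ evaluations after an initial phase whose length is independent of $\varepsilon$.

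*Mathematics Subject Classification:* 65K05, 90C25, 90C30

## 1. Introduction

We consider the unconstrained problem

$$\min f(x),\qquad x\in R^n, \tag{1.1}$$

where $f$ has gradient $g$. The conjugate gradient method of Dai and Yuan [4] generates

$$x_{k+1}=x_k+\alpha_kd_k, \tag{1.2}$$

$$d_1=-g_1,\qquad d_k=-g_k+\beta_kd_{k-1},\qquad \beta_k=\frac{\|g_k\|^2}{d_{k-1}^Ty_{k-1}}, \tag{1.3}$$

where $g_k=g(x_k)$, $y_{k-1}=g_k-g_{k-1}$ and $\|\cdot\|$ is the Euclidean norm.

Dai [1] found that this method depends remarkably little on the line search. If its directions are downhill and its gradients stay bounded and away from zero, then most of the directions satisfy a sufficient descent condition, however the steplengths are chosen. He called this a self-adjusting property and used it to prove global convergence for several line searches.

These results say nothing about speed. Conjugate gradients are preferred to steepest descent because of their faster rate on quadratics, and the classical proof of that rate [8] rests on exact line searches. It is natural to ask whether the self-adjustment of (1.3) is strong enough to produce acceleration by itself. We examine the extreme case in which there is no line search:

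$$\alpha_k=\alpha>0\quad\text{for all }k. \tag{1.4}$$

The method then has the heavy-ball form

$$x_{k+1}=x_k-\alpha g_k+\beta_k(x_k-x_{k-1}), \tag{1.5}$$

and costs one gradient per iteration.

Conjugate gradient methods without line searches have been studied before. Sun and Zhang [16] proved global convergence with steplengths given by a formula, and Dai [2] treated the Polak–Ribière–Polyak and shortest residual methods with constant steplengths. The closest work known to us is that of Wang and Ye [17], who use the Fletcher–Reeves parameter in (1.5). For quadratics they obtain the Chebyshev bound multiplied by an extra factor. That factor involves the condition number of the matrix of normalized gradients, which must be linearly independent, and it is not bounded a priori.

Other heavy-ball methods are accelerated on quadratics if one knows the smallest eigenvalue [15], knows the optimal value [7], or prescribes the momentum by a schedule [6, 13]. For smooth strongly convex functions, reference [5] gives worst-case bounds for nonlinear conjugate gradients with exact line searches; these bounds show no acceleration. Reference [10] obtains acceleration by switching to Nesterov's method when necessary. We know of no earlier rate of convergence for (1.2)–(1.4).

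In Section 2 we show that, on a convex quadratic, the number $\beta_k$ in (1.3) is the exact minimizer of $f$ over all momentum coefficients in (1.5). Thus the method performs an exact one-dimensional search at no cost, along the previous direction.

In Sections 3 and 4 we derive rates for the unrestarted method on such functions. Let $L$ bound the Hessian, let $R$ be the distance from $x_1$ to the solution set, and let $\kappa$ be the ratio of $L$ to the smallest positive eigenvalue. For $0<\alpha\le1/(2L)$ we prove

$$f(x_{k+1})-f^*\le \frac{5R^2}{\alpha k^2},\qquad f(x_{k+1})-f^*\le \frac{CLR^2}{k^{3/2}}\qquad(k\ge1), \tag{1.6}$$

$$f(x_{k+1})-f^*\le 2e^{-ck/\sqrt\kappa}\,\bigl(f(x_1)-f^*\bigr)\qquad\bigl(1\le k\le 1/(\alpha L)\bigr). \tag{1.7}$$

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. The first bound with $\alpha=1/(2L)$, and the bound (1.7), match in order the lower bounds for first-order methods in high dimension [12, Theorems 2.1.7 and 2.1.13]. The second bound does not contain $\alpha$. However small the steplength is, the worst-case rate beats the order $LR^2/k$ of steepest descent with step $1/L$.

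In Section 5 we show that a safeguard is necessary for nonquadratic functions, and we give one that retains acceleration. All results are for exact arithmetic.

## 2. Self-adjusting momentum

We assume that $g_k\ne0$ for all $k$. If instead $g_{m+1}=0$, the method stops and we set $x_k=x_{m+1}$ for $k>m$. The sums below then end at $m$, and the error bounds are trivial afterwards.

For the moment, let $f$ be any differentiable strictly convex function. Relation (1.3) gives

$$g_k^Td_k=\beta_k\,g_{k-1}^Td_{k-1}.$$

Strict convexity implies $d_{k-1}^Ty_{k-1}>0$. Hence, by induction, $\beta_k>0$ and $g_k^Td_k<0$ for all $k$, as observed in [1]. We define

$$\lambda_k=-\frac1{g_k^Td_k},\quad p_k=\lambda_kd_k,\quad t_k=\frac{\alpha}{\lambda_k},\quad \rho_k=p_k^Ty_k,\quad \sigma_k=1-\rho_k,\quad q_k=\|p_k\|^2, \tag{2.1}$$

together with $p_0=0$, $q_0=0$, $\rho_0=1$ and $\sigma_0=0$. The numbers $\lambda_k$, $t_k$ and $\rho_k$ are positive, and

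$$\beta_{k+1}=\lambda_k/\lambda_{k+1}=t_{k+1}/t_k.$$

For $k\ge1$ the method becomes

$$x_{k+1}=x_k+t_kp_k,\qquad p_k=p_{k-1}-\lambda_kg_k,\qquad \lambda_kt_k=\alpha, \tag{2.2}$$

and we have

$$g_k^Tp_k=-1,\qquad g_k^Tp_{k-1}=\rho_{k-1}-1,\qquad \lambda_k\|g_k\|^2=\rho_{k-1}. \tag{2.3}$$

It follows that

$$q_k=q_{k-1}+(2-\rho_{k-1})\lambda_k. \tag{2.4}$$

The scaling $p_k$ and the recursion (2.4) come from [1]. The following identity depends on the steplength being constant.

**Lemma 2.1** *Consider the method (1.2)–(1.4) with $f$ differentiable and strictly convex. Let $k\ge2$, and let $\bar A$ be a symmetric matrix with $y_{k-1}=t_{k-1}\bar Ap_{k-1}$. Then*

$$(g_k+t_k\bar Ap_k)^Tp_{k-1}=g_k^Tp_{k-2}. \tag{2.5}$$

*Proof.* By the symmetry of $\bar A$, (2.2) and (2.3),

$$t_kp_k^T\bar Ap_{k-1}=\beta_kp_k^Ty_{k-1}=\beta_k\bigl(\rho_{k-1}-\lambda_kg_k^Ty_{k-1}\bigr)=\beta_k\lambda_kg_k^Tg_{k-1}=\lambda_{k-1}g_k^Tg_{k-1}.$$

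Add $g_k^Tp_{k-1}$ to both sides and use $p_{k-1}+\lambda_{k-1}g_{k-1}=p_{k-2}$. □

Until the end of Section 4 we work under the following assumption.

**Assumption 2.2** The function $f$ is a nonconstant convex quadratic that attains its minimum $f^*$. Its Hessian $A$ satisfies $\|A\|\le L$.

Let $x^*$ be the minimizer nearest to $x_1$, and let $\mu$ be the smallest positive eigenvalue of $A$. We write

$$R=\|x_1-x^*\|,\qquad \kappa=L/\mu,\qquad a=\alpha L,\qquad \Delta_k=f(x_k)-f^*.$$

All gradients and directions lie in the range of $A$. After a translation and a restriction to this range, we may suppose that $x^*=0$ and $\mu I\preceq A\preceq LI$. Then

$$y_k=t_kAp_k,\qquad \rho_k=t_kp_k^TAp_k,\qquad g_k^Tx_k=2\Delta_k,\qquad \Delta_k-\Delta_{k+1}=\Bigl(1-\frac{\rho_k}2\Bigr)t_k. \tag{2.6}$$

In particular, $\rho_k$ is the ratio of the step taken to the step that an exact line search would take.

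**Theorem 2.3** *Suppose that Assumption 2.2 holds, and consider the method (1.2)–(1.4) with any $\alpha>0$. For all $k\ge2$ we have $g_{k+1}^Td_{k-1}=0$, and hence*

$$f(x_{k+1})=\min_{\beta\in R}f\bigl(x_k-\alpha g_k+\beta(x_k-x_{k-1})\bigr). \tag{2.7}$$

*Moreover, $\Delta_{k+1}\le\max\{|1-\alpha\mu|,|1-\alpha L|\}^2\Delta_k$ for all $k\ge1$, so the method converges whenever $\alpha<2/L$.*

*Proof.* Lemma 2.1 with $\bar A=A$ gives $g_{k+1}^Tp_{k-1}=g_k^Tp_{k-2}$. Since $p_0=0$, we obtain

$$g_{k+1}^Tp_{k-1}=0\quad\text{for all }k\ge1. \tag{2.8}$$

By (1.5), the point $x_{k+1}$ lies on the line in (2.7), and (2.8) is the optimality condition on that line. Taking $\beta=0$ shows that $f(x_{k+1})\le f(x_k-\alpha g_k)$, which is also true for $k=1$. The last assertion follows from the usual bound for a gradient step. □

Relation (2.8) also gives $\beta_k=g_k^T(y_{k-1}-d_{k-1})/d_{k-1}^Ty_{k-1}$. This is the Dai–Liao formula [3] with parameter $1/\alpha$, and Perry's formula [14] when $\alpha=1$. Our results for quadratics therefore apply to these methods with the steplength (1.4) as well.

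**Corollary 2.4** *Suppose that Assumption 2.2 holds and $0<\alpha\le1/(2L)$. For all $k\ge1$,*

$$\alpha g_k^TAp_k=1-\rho_k-\rho_{k-1},\qquad |1-\rho_k-\rho_{k-1}|\le\sqrt{a\rho_k\rho_{k-1}}, \tag{2.9}$$

$$\rho_k\le\tfrac87,\qquad \tfrac37t_k\le\Delta_k-\Delta_{k+1}\le t_k, \tag{2.10}$$

$$\lambda_{k+1}\sigma_k^2/\rho_k\le\lambda_k\rho_{k-1}. \tag{2.11}$$

*Proof.* Substituting $p_{k-1}=p_k+\lambda_kg_k$ into (2.8) yields

$$\sigma_k=\lambda_kg_k^Tg_{k+1}. \tag{2.12}$$

With $g_{k+1}=g_k+t_kAp_k$, this is the equality in (2.9). The inequality in (2.9) follows from

$$(\alpha g_k^TAp_k)^2\le\alpha^2L\|g_k\|^2p_k^TAp_k=a\rho_k\rho_{k-1}.$$

Since $\sqrt{a\rho_k\rho_{k-1}}\le\rho_{k-1}+a\rho_k/4$, we get $(1-a/4)\rho_k\le1$. With $a\le1/2$ and (2.6), this proves (2.10). Finally, (2.12) and (2.3) give $\sigma_k^2\le\lambda_k\rho_{k-1}\rho_k/\lambda_{k+1}$, which is (2.11). □

By (2.3) and (2.10), the sufficient descent condition $g_k^Td_k\le-\frac78\|g_k\|^2$ holds at every iteration. Relation (2.10) also says that every step passes the Armijo test with parameter $3/7$. So if $L\le1/2$, the Armijo search considered in [1], with unit trial step and parameter at most $3/7$, never backtracks on these functions. The bounds below then apply to that algorithm too.

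## 3. Optimal rate of convergence

By Theorem 2.3 and (2.10), the tails $\tau_k=\sum_{j\ge k}t_j$ are finite and satisfy

$$\tfrac37\tau_k\le\Delta_k\le\tau_k. \tag{3.1}$$

We estimate them through an auxiliary point on the current search line. Such points are familiar from Nesterov's estimate sequences [12], and Karimi and Vavasis [9] use one in their potential for linear conjugate gradients. Our point is defined by the future steps of the method. Its distance to the solution need not decrease at each iteration, but (2.11) controls the accumulated change.

**Lemma 3.1** *Suppose that Assumption 2.2 holds and $0<\alpha\le1/(2L)$. Then*

$$\sum_{k\ge1}\lambda_k\tau_k^2\le5R^2. \tag{3.2}$$

*Proof.* Put $u_k=\lambda_k\tau_k^2$, $z_0=x_1$ and $z_k=x_k+\tau_kp_k$. By (2.2),

$$z_{k-1}=x_k+\tau_kp_{k-1},\qquad z_k=z_{k-1}-\lambda_k\tau_kg_k.$$

Using (2.3), (2.6) and then (3.1), we find

$$\|z_{k-1}\|^2-\|z_k\|^2=\lambda_k\tau_k\bigl(4\Delta_k-(2-\rho_{k-1})\tau_k\bigr)\ge u_k\bigl(\rho_{k-1}-\tfrac27\bigr).$$

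Thus, for every $m$,

$$\sum_{k=1}^mu_k\bigl(\rho_{k-1}-\tfrac27\bigr)\le R^2. \tag{3.3}$$

Some of the $\rho_k$ may be close to zero, so we bound their weighted mean. Since $\tau_k$ decreases, (2.11) implies $u_{k+1}\sigma_k^2/\rho_k\le u_k\rho_{k-1}$. Summing this and recalling that $\sigma_0=0$, we obtain

$$\sum_{k=1}^mu_k\frac{(1-\rho_{k-1})^2}{\rho_{k-1}}\le\sum_{k=1}^mu_k\rho_{k-1}.$$

For $\rho>0$ we have $(1-\rho)^2/\rho\ge2-3\rho$, because $(1-2\rho)^2\ge0$. Therefore

$$\sum_{k=1}^mu_k\rho_{k-1}\ge\frac12\sum_{k=1}^mu_k. \tag{3.4}$$

Relations (3.3) and (3.4) give $\sum_{k\le m}u_k\le\frac{14}3R^2$ for every $m$. □

We shall also use the weighted average

$$\Lambda_k=\sum_{j=1}^k\lambda_j,\qquad \bar x_k=\frac1{\Lambda_k}\sum_{j=1}^k\lambda_jx_j,$$

which is a form of residual smoothing [18]. For any differentiable strictly convex $f$, relations (2.2) and (2.4) show that

$$\Bigl\|\frac1{\Lambda_k}\sum_{j=1}^k\lambda_jg_j\Bigr\|^2=\frac{q_k}{\Lambda_k^2}\le\frac2{\Lambda_k}. \tag{3.5}$$

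**Theorem 3.2** *Suppose that Assumption 2.2 holds, and consider the method (1.2)–(1.4) with $0<\alpha\le1/(2L)$. For all $k\ge1$,*

$$f(x_{k+1})-f^*\le\frac{5R^2}{\alpha k^2}. \tag{3.6}$$

*If $g_{2k}\neq0$, then also*

$$\|g(\bar x_{2k})\|\le\frac{\sqrt{10}\,R}{\alpha k^2}. \tag{3.7}$$

*Proof.* We may suppose that $\tau_{k+1}>0$. Since $t_j=\tau_j-\tau_{j+1}$,

$$\sum_{j=1}^k\frac{t_j}{\tau_j^2}\le\sum_{j=1}^k\Bigl(\frac1{\tau_{j+1}}-\frac1{\tau_j}\Bigr)\le\frac1{\tau_{k+1}}. \tag{3.8}$$

The Cauchy–Schwarz inequality, (3.2) and (3.8) yield

$$\alpha k^2=\Bigl(\sum_{j=1}^k\sqrt{\lambda_jt_j}\Bigr)^2\le\frac{5R^2}{\tau_{k+1}}. \tag{3.9}$$

With (3.1), this proves (3.6).

The Cauchy–Schwarz inequality over $k<j\le2k$ gives $\alpha k^2\le\Lambda_{2k}\tau_{k+1}$. Hence $\Lambda_{2k}\ge\alpha^2k^4/(5R^2)$ by (3.9). Since $g$ is affine, (3.7) now follows from (3.5). □

## 4. Small steplengths

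The bound (3.6) deteriorates as $\alpha\to0$, as one expects of a fixed-step method. We now show that the method itself largely escapes this deterioration.

When $a=\alpha L$ is small, the steps alternate. An odd step is very short and measures curvature, and the next step is nearly an exact line search. The difficulty is to show that this pattern lasts. A step-by-step estimate loses control after about $1/a$ iterations. We find a quantity that changes by only $O(a^2)$ per iteration, and this extends the pattern to about $1/a^2$ iterations.

**Lemma 4.1** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose that Assumption 2.2 holds and $0<\alpha\le1/(2L)$. If $k$ is odd and $a(1+ak)\le c_0$, then*

$$\rho_k+|\sigma_{k-1}|\le C_0\,a(1+ak), \tag{4.1}$$

$$\lambda_kt_{k+1}\ge\frac1{3C_0L(1+ak)}. \tag{4.2}$$

*Proof.* All constants implied by $O(\cdot)$ in this proof are absolute. We use $0<\rho_k\le8/7$ freely. Define

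$$B_k=\alpha\lambda_kg_k^TAg_k,\qquad E_k=\alpha t_kp_k^TA^2p_k,\qquad Q_k=\rho_kB_k-\rho_{k-1}E_k.$$

Then $0\le B_k\le a\rho_{k-1}$, $0\le E_k\le a\rho_k$ and $|Q_k|\le a\rho_k\rho_{k-1}$.

We first derive three identities that hold for every $k\ge1$. By (2.2) and (2.6),

$$\alpha g_{k+1}^TAp_{k+1}-\alpha g_k^TAp_k=E_k-B_{k+1}.$$

So (2.9) gives

$$\rho_{k+1}-\rho_{k-1}=B_{k+1}-E_k,\qquad |\rho_{k+1}-\rho_{k-1}|\le a\rho_k. \tag{4.3}$$

Next, $\beta_{k+1}\rho_k=\lambda_k\|g_{k+1}\|^2$. Expanding $\|g_k+t_kAp_k\|^2$ and using (2.9), we get

$$\beta_{k+1}\rho_k=2\sigma_k-\rho_{k-1}+E_k. \tag{4.4}$$

Finally, since $\beta_{k+1}\lambda_{k+1}=\lambda_k$ and $\beta_{k+1}t_k=t_{k+1}$,

$$\beta_{k+1}B_{k+1}=B_k+\alpha^2p_k^TA^2(g_k+g_{k+1}),$$

$$\beta_{k+1}E_k=E_{k+1}+\alpha^2g_{k+1}^TA^2(p_k+p_{k+1}).$$

Their difference is

$$\beta_{k+1}(B_{k+1}-E_k)=B_k-E_{k+1}+\alpha^2\bigl(\lambda_{k+1}g_{k+1}^TA^2g_{k+1}-t_kp_k^TA^3p_k\bigr). \tag{4.5}$$

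The last term has absolute value at most $a^2\rho_k$.

Multiply (4.5) by $\rho_k$ and insert (4.4). Since $E_k(B_{k+1}-E_k)=O(a^2)$, we obtain

$$2\sigma_k(B_{k+1}-E_k)=\rho_{k-1}(B_{k+1}-E_k)+\rho_k(B_k-E_{k+1})+O(a^2).$$

By (4.3), $\rho_{k-1}B_{k+1}=\rho_{k+1}B_{k+1}+O(a^2)$, and the left side equals $2\sigma_k(\sigma_{k-1}-\sigma_{k+1})$. Therefore

$$2\sigma_k(\sigma_{k-1}-\sigma_{k+1})=Q_k+Q_{k+1}+O(a^2). \tag{4.6}$$

Subtract (4.6) from the same relation with $k+1$ in place of $k$. Since $(\sigma_{k+1}-\sigma_{k-1})(\sigma_{k+2}-\sigma_k)=O(a^2)$, the result is

$$\sigma_k\sigma_{k+1}-\sigma_{k-1}\sigma_{k+2}=\tfrac12(Q_{k+2}-Q_k)+O(a^2). \tag{4.7}$$

Now let $a\le1/8$, and for odd $k$ put

$$Z_k=\frac{\sigma_{k-1}}{\sigma_k}-\frac{Q_k}{2\sigma_k^2}.$$

If $\rho_k\le1/4$, then (4.3) shows that $\sigma_k$ and $\sigma_{k+2}$ lie in $[1/2,1]$ and differ by $O(a)$. Dividing (4.7) by $\sigma_k\sigma_{k+2}$ and using $Q_k,Q_{k+2}=O(a)$, we find

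$$Z_{k+2}=Z_k+O(a^2). \tag{4.8}$$

Also $\sigma_0=0$ and $\rho_1\le a$, so $Z_1=O(a^2)$.

Suppose that $k$ is odd and that $\rho_j\le1/4$ for all odd $j<k$. Then $\sigma_k\in[1/2,1]$, and $Z_k=O(a^2k)$ by (4.8). Hence

$$\sigma_{k-1}=\sigma_kZ_k+\frac{Q_k}{2\sigma_k}=O(a+a^2k).$$

By (2.9), $\rho_k\le|\sigma_{k-1}|+\frac12\rho_k+\frac12a\rho_{k-1}$. So (4.1) holds at $k$ with an absolute constant $C_0$.

Choose $c_0=\min\{1/8,\,1/(4C_0)\}$. If $a(1+ak)\le c_0$, then (4.1) gives $\rho_k\le1/4$, and the induction continues. This proves (4.1).

For the same $k$, relation (4.4) gives $\beta_{k+1}\rho_k\ge\frac32-\frac87>\frac13$. Since $\lambda_kt_{k+1}=\alpha\beta_{k+1}$, relation (4.2) follows from (4.1). □

The proof of Theorem 3.2 paired $\lambda_j$ with $t_j$. When $a$ is small, (4.2) shows that it is better to pair $\lambda_j$ with $t_{j+1}$.

**Theorem 4.2** *Suppose that Assumption 2.2 holds, and consider the method (1.2)–(1.4) with $0<\alpha\le1/(2L)$. For all $k\ge1$,*

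$$f(x_{k+1})-f^*\le CLR^2\min\Bigl\{\frac1{k^2}+\frac{\alpha L}k,\ \frac1{k^{3/2}}\Bigr\}. \tag{4.9}$$

*Proof.* The case $k=1$ follows from $\Delta_2\le\Delta_1\le LR^2/2$. For $k\ge2$, let

$$N_k=\max\Bigl\{\sum_{j=1}^k\sqrt{\lambda_jt_j},\ \sum_{j=1}^{k-1}\sqrt{\lambda_jt_{j+1}}\Bigr\}.$$

We always have $N_k^2\ge ak^2/L$. If $a(1+ak)>c_0$, this implies $N_k^2\ge ck^2/(L(1+ak))$. If $a(1+ak)\le c_0$, the same inequality follows from (4.2), applied to the odd indices $j<k$, of which there are at least $k/4$. Thus in all cases

$$N_k^2\ge\frac{ck^2}L\max\Bigl\{a,\frac1{1+ak}\Bigr\}\ge\frac{ck^{3/2}}{2L}. \tag{4.10}$$

The last step follows by considering $a\ge k^{-1/2}$ and $a<k^{-1/2}$ separately.

On the other hand, $\tau_{j+1}\le\tau_j$, so the Cauchy–Schwarz inequality with (3.2) and (3.8) applies to both sums in $N_k$. It gives $N_k^2\le5R^2/\tau_{k+1}$. Combining this with (4.10) and (3.1) proves (4.9). □

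Small steplengths also give the optimal linear rate over a long initial range.

**Theorem 4.3** *Suppose that Assumption 2.2 holds, and consider the method (1.2)–(1.4) with $0<\alpha\le1/(2L)$. Then*

$$f(x_{k+1})-f^*\le2e^{-ck/\sqrt\kappa}\bigl(f(x_1)-f^*\bigr)\qquad\text{for }1\le k\le\frac1{\alpha L}. \tag{4.11}$$

*In particular, let $0<\varepsilon<1$. For every steplength $\alpha\le c/(L\sqrt\kappa\log(2/\varepsilon))$, the error is reduced by the factor $\varepsilon$ within $C\sqrt\kappa\log(2/\varepsilon)$ iterations.*

*Proof.* If $3a>c_0$, then $k\le3/c_0$, and (4.11) follows from monotonicity when $c$ is small enough. So let $3a\le c_0$. Lemma 4.1 then applies to all odd indices up to $1/a+1$.

Put $U_k=2\Delta_kq_k$ and $X_k=x_k^Tp_k$. We have $U_1+X_1=0$ and $|X_k|\le\sqrt{U_k/\mu}$. By (2.2) and (2.6),

$$X_{k+1}-X_k=t_kq_k-2\lambda_{k+1}\Delta_{k+1}.$$

Both $t_kq_k$ and $2\lambda_{k+1}\Delta_{k+1}$ lie in $[0,\rho_k/\mu]$. By (2.4) and (2.6),

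$$U_{k+1}-U_k=2\Delta_{k+1}(q_{k+1}-q_k)-2(\Delta_k-\Delta_{k+1})q_k=-(1+\sigma_k)(X_{k+1}-X_k).$$

Consequently, for $k\le1/a+1$,

$$|U_k+X_k|\le\frac1\mu\sum_{j<k}\rho_j|\sigma_j|\le\frac C\mu.$$

Here we used (4.1), which gives $\rho_j=O(a)$ for odd $j$ and $\sigma_j=O(a)$ for even $j$. It follows that

$$U_k\le C/\mu\qquad\text{for }k\le1/a+1. \tag{4.12}$$

Now suppose that $i<k\le1/a+1$ and $\Delta_k>\Delta_i/2$. By (2.4) and (2.10), $\Lambda_k\le\frac76q_k$. So (4.12) gives $\Lambda_k\le C/(\mu\Delta_i)$, while (3.1) gives $\tau_i\le\frac73\Delta_i$. There are at least $(k-i-1)/2$ odd indices $j\in[i,k-1]$, and each satisfies $\lambda_jt_{j+1}\ge c/L$ by (4.2). The Cauchy–Schwarz inequality yields

$$\frac{c(k-i-1)^2}{L}\le\Lambda_k\tau_i\le\frac C\mu.$$

Hence $k-i\le C\sqrt\kappa$. Within the stated range, the error is therefore halved every $O(\sqrt\kappa)$ iterations. This proves (4.11), and the last assertion follows from it. □

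## 5. General functions and restarts

For a nonquadratic function, the quantity $g_{k+1}^Tp_{k-1}$ in (2.8) drifts as the Hessian changes. Reducing $\alpha$ does not prevent failure.

**Example 5.1** Let $n=1$ and $g(x)=x+7\psi(x)$, where $\psi$ is smooth and nondecreasing and $\psi(x)=\operatorname{sign}x$ for $|x|\ge1$. Then $f$ is uniformly convex with bounded second and third derivatives. Take $x_1=3$ and any $\alpha\in(0,1/10]$.

In one dimension, (2.2) and (2.3) give

$$x_{k+1}-x_k=-\frac{\alpha g_k}{\rho_{k-1}},\qquad g_{k+1}=(1-\rho_k)g_k,\qquad \rho_k\rho_{k-1}=\alpha h_k,$$

where $h_k=y_k/(x_{k+1}-x_k)\ge1$. We find $x_2=3-10\alpha$, $x_3=-7$, $g_3=-14$ and $\rho_2\ge2.4$.

Suppose that $k$ is odd, $|g_k|\ge14$ and $\rho_{k-1}\ge2.4$. Then $|x_k|\ge|g_k|/2$, and the step has length at most $|g_k|/24$. So the step does not meet $[-1,1]$, and $h_k=1$. It follows that $\rho_k\le1/24$ and $\rho_{k+1}=h_{k+1}\rho_{k-1}\ge2.4$. Therefore $|g_{k+2}|\ge1.3|g_k|$, and the method diverges.

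We remove this difficulty by restarting. Restarts from an averaged point have been used for accelerated gradient methods, for example in [11]. Here the weights and the restart time are both supplied by the Dai–Yuan recursion, through (3.5).

**Algorithm 5.2** Fix $\alpha>0$. A cycle starts from a point $x_1$ with $d_1=-g_1$, and performs the following steps for $k=1,2,\dots$

1. If $\Lambda_k\ge32\lambda_1$, end the cycle with $x^+=\bar x_k$.
2. Compute $x_{k+1}=x_k+\alpha d_k$. If $f(x_{k+1})>f(x_k)+\frac14\alpha g_k^Td_k$, end the cycle with $x^+=x_k$.
3. Compute $d_{k+1}$ by (1.3).

The next cycle starts from $x^+$. The algorithm stops if a zero gradient is found.

**Assumption 5.3** The function $f$ is twice differentiable on $R^n$, with $\mu I\preceq\nabla^2f(x)\preceq LI$ for some $\mu>0$. Its Hessian is Lipschitz continuous with constant $M\ge0$.

The algorithm uses neither $\mu$ nor $M$. We again write $\kappa=L/\mu$, $a=\alpha L$ and $\Delta_k=f(x_k)-f^*$.

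**Theorem 5.4** *Suppose that Assumption 5.3 holds and $0<\alpha\le1/(2L)$. Every cycle of Algorithm 5.2 that does not stop at the minimizer has the following properties.*

*(i) It evaluates $f$ and $g$ at no more than $1+8/\sqrt{\alpha\mu}$ new points. If $f$ is quadratic, this number is also at most $C\kappa^{2/3}$, uniformly in $\alpha$.*

*(ii) It satisfies $f(x^+)-f^*\le(1-\alpha\mu)\Delta_1$.*

*(iii) If $M\|g_1\|\le\mu^2\sqrt{\alpha\mu}/512$, then $\|g(x^+)\|\le\|g_1\|/2$.*

*Consequently, for $\alpha=1/(2L)$ and $0<\varepsilon\le1/2$, the initial gradient norm is reduced by the factor $\varepsilon$ within $K_0+C\sqrt\kappa\log(1/\varepsilon)$ evaluations. Here $K_0$ is independent of $\varepsilon$, and $K_0=0$ if $f$ is quadratic.*

*Proof.* (i) Suppose that step $k$ passes the test in Step 2. Then $\Lambda_k<32/\|g_1\|^2$. Since $\alpha g_j^Td_j=-t_j$, we also have $\sum_{j\le k}t_j\le4\Delta_1\le2\|g_1\|^2/\mu$. Hence

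$$\alpha k^2\le\Lambda_k\sum_{j\le k}t_j<\frac{64}\mu. \tag{5.1}$$

At most one further point is evaluated, either a rejected point or $\bar x_k$. This proves the first bound. If $f$ is quadratic and $k\ge2$, the middle expression in (5.1) is at least $N_k^2$, and (4.10) gives the second bound.

(ii) The first step satisfies $f(x_2)\le f(x_1)-\frac34\alpha\|g_1\|^2$, so it is accepted. All later accepted steps decrease $f$. If the cycle ends in Step 2, then $f(x^+)\le f(x_2)$. If it ends in Step 1, convexity gives $f(x^+)\le\frac1{32}f(x_1)+\frac{31}{32}f(x_2)$. In both cases

$$f(x^+)\le f(x_1)-\tfrac12\alpha\|g_1\|^2,$$

and (ii) follows from $\|g_1\|^2\ge2\mu\Delta_1$.

(iii) Put $\eta=M\|g_1\|/\mu^2\le\sqrt{\alpha\mu}/512$ and $\omega_k=g_{k+1}^Tp_{k-1}$. We show by induction that every step $k$ attempted in the cycle is accepted and satisfies

$$t_kq_k\le2/\mu,\qquad \rho_k\le2,\qquad |\omega_k|\le8\eta(k-1). \tag{5.2}$$

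This holds for $k=1$, because $t_1q_1=\alpha$, $\rho_1\le a$ and $\omega_1=0$.

Let $k\ge2$. By the induction hypothesis and (5.1), $|\omega_{k-1}|\le64\eta/\sqrt{\alpha\mu}\le1/8$. By (2.4), $q_k\ge q_{k-1}\ge q_1=\|g_1\|^{-2}$.

Let $\bar A$ be the mean of the Hessian over the segment $[x_{k-1},x_k]$, and put $\hat\rho=t_kp_k^T\bar Ap_k$. Lemma 2.1, with $p_{k-1}=p_k+\lambda_kg_k$, gives

$$\omega_{k-1}=-1+\rho_{k-1}+\hat\rho+\alpha g_k^T\bar Ap_k\ge-1+(1-a/4)\hat\rho.$$

Here we used $|\alpha g_k^T\bar Ap_k|\le\sqrt{a\hat\rho\rho_{k-1}}$, as in Corollary 2.4. Thus $\hat\rho\le9/7$, and $t_kq_k\le\hat\rho/\mu\le2/\mu$.

For $j=k-1$ and $j=k$ we now have

$$\|x_{j+1}-x_j\|=t_jq_j/\sqrt{q_j}\le2\|g_1\|/\mu.$$

So the Hessian at any point of $[x_k,x_{k+1}]$ differs from $\bar A$ by at most $4\eta\mu$ in norm. Using Lemma 2.1 and Taylor's theorem, we obtain

$$|\omega_k-\omega_{k-1}|\le8\eta,\qquad |\rho_k-\hat\rho|\le8\eta,$$

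$$f(x_{k+1})-f(x_k)\le-t_k\bigl(1-\hat\rho/2-4\eta\bigr)\le-t_k/4.$$

This completes the induction. The cycle therefore ends in Step 1.

At that point, (3.5) shows that $\bar g=\Lambda_k^{-1}\sum_j\lambda_jg_j$ has norm at most $\|g_1\|/4$. Expanding each $g_j$ about $\bar x_k$, the linear terms cancel, and we get

$$\|g(\bar x_k)-\bar g\|\le\frac M{2\Lambda_k}\sum_{j}\lambda_j\|x_j-\bar x_k\|^2\le\frac M2\max_j\|x_j-x^*\|^2\le\frac{M\Delta_1}\mu\le\frac\eta2\|g_1\|.$$

This proves (iii).

Finally, (ii) and the inequality $\|g\|^2\le2L(f-f^*)$ show that the hypothesis of (iii) holds after a number of cycles independent of $\varepsilon$. For a quadratic it holds at once, with $M=0$. From then on, every cycle halves the gradient norm, and (i) bounds its cost. □

## 6. Conclusions

With a constant steplength, the self-adjustment of the Dai–Yuan method takes an exact form on convex quadratics: the formula (1.3) selects the best possible momentum. For $\alpha=1/(2L)$ this gives the optimal order $LR^2/k^2$ without a line search or a restart. For every smaller steplength the error is still $O(LR^2k^{-3/2})$. The method can diverge on nonquadratic functions. Restarting restores convergence for uniformly convex functions with a bounded, Lipschitz continuous Hessian, and for $\alpha=1/(2L)$ it gives the accelerated rate near the solution.

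Two questions about the unrestarted method on quadratics are not settled here. We do not know whether the exponent $3/2$ in Theorem 4.2 can be improved uniformly in $\alpha$. We also do not know whether an accelerated linear rate persists beyond the range $k\le1/(\alpha L)$ of Theorem 4.3.
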